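# Privacy in Index Coding: The Cost of Lowering the Access Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmoose, Song, Cardone and Fragouli [1] protect the clients of an index code with $k$-limited-access schemes, in which each client learns at most $k$ rows of the coding matrix. They bound the number of transmissions for one value of $k$ at a time. This paper asks how two access limits are related: if $s$ transmissions suffice with access $k$, how many may be needed with access $j<k$? For fixed $k$, the worst-case answer is shown to be $\Theta(s^{\lceil k/j\rceil})$, whereas counting gives only the exponent $k/j$. In particular, withholding one more row from each client can square the number of transmissions. The lower bound also applies to nonlinear re-encoding of the transmissions. Next, for linear schemes and fixed $k$, the worst case is determined within a logarithmic factor for every number of clients. Finally, on an instance with exponentially many clients, the same exponent is shown to persist even if the server may choose an entirely new binary scalar linear index code.

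## I. Introduction

A server that knows the side information of its clients can serve many of them with a single coded broadcast. Index coding studies how far this idea reduces the number of transmissions [4].

The savings come at a cost in privacy, since the coding matrix carries information about what the clients hold and request. Karmoose et al. [1]–[3] proposed to replace this matrix with a taller one, of which each client needs to see only $k$ rows. A smaller $k$ discloses less, but requires a larger number $T_k$ of transmissions.

Suppose that such a scheme is in place and that the privacy requirement becomes stricter. How much more bandwidth can this require? In the full-space case solved in [1], a code of rank $T$ has $T_k=\Theta(2^{T/k})$ for fixed $k$. Thus $T_j=\Theta(T_k^{k/j})$, and the step from $k$ to $k-1$ barely changes the exponent when $k$ is large. We show that in general this step can square the number of transmissions, for every fixed $k\ge2$.

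Geometrically, the clients' vectors are sums of at most $k$ out of $s$ given vectors, and we seek a new collection in which $j$ terms suffice. One solution is to use all sums of at most $\lceil k/j\rceil$ of the given vectors. When $j$ does not divide $k$ this looks wasteful, and one may hope to do better with dense combinations whose unwanted parts cancel. Cancellation can improve the constant factor, but we prove that it cannot improve the exponent. With $\rho=\lceil k/j\rceil$, our contributions are the following.

1. For all $1\le j<k\le s$, the worst-case number of transmissions lies between $s^\rho/(4k)^{4(\rho+1)}$ and $s^\rho$. The lower bound holds for an explicit matrix. It remains valid if the clients rebuild their linear combinations from nonlinearly encoded packets, and if only one eighth of them must succeed.
2. For linear schemes with at most $n$ clients and fixed $k$, the worst case is $\min\{n,s^\rho\}$ up to a factor $O(\log s)$. The factor is constant when $n\le s^{\rho-\varepsilon}$ for a fixed $\varepsilon>0$, and when $n\ge s^\rho\log s$.
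3. For fixed $k$, we give an instance, with exponentially many clients, that has a linear code of length $s$ and access $k$, while every binary scalar linear code with access $j$ has length $\Omega(s^\rho/\log^{\rho+1}s)$.

Section II states the problem. Section III presents the main theorem, and Section IV proves the combinatorial lemma behind it. Section V treats a bounded number of clients, and Section VI treats redesigned codes and adaptive clients. Section VII reviews related work.

## II. Problem Formulation and Previous Results

**Notation.** We write $[s]=\{1,\dots,s\}$. Vectors and matrices are in boldface, and families of sets are calligraphic. The indicator vector of $R\subseteq[s]$ is $\mathbf g_R$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Constants in asymptotic notation may depend on $k$. Throughout, $1\le j<k\le s$ and
$$
\rho=\left\lceil \frac kj\right\rceil,\qquad \sigma=\frac{s^\rho}{(4k)^{4(\rho+1)}}.
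$$

**Index Coding.** A server holds messages of $F$ bits each. Every client requests one message and knows some of the others. A *linear* code, which here always means a binary scalar linear code, is given by a binary matrix $\mathbf A$. Each row specifies a sum of messages, which is broadcast as one $F$-bit packet. Client $i$ can decode from a set of rows exactly when they span a vector $\mathbf g_i$ that is $1$ at its request and $0$ at every other message it lacks [4]. A code has *access $k$* if every client can decode from at most $k$ rows.

**Problem Formulation.** Following [1], we fix the vectors $\mathbf g_i$ and let $\mathbf G$ be the matrix whose rows are the $n$ distinct ones. A *$k$-limited-access scheme* for $\mathbf G$ is a matrix $\mathbf A_k$ such that each row of $\mathbf G$ is a sum of at most $k$ rows of $\mathbf A_k$. Let $T_k(\mathbf G)$ be the least possible number of rows. In [1] these rows must lie in the row space of $\mathbf G$. This makes no difference, since we can apply a linear projection onto that space.

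We study the quantity
$$
T_{k\to j}(s)=\max\{T_j(\mathbf G):T_k(\mathbf G)\le s\}.
$$
We write $T_{k\to j}(s,n)$ when the maximum is restricted to matrices with at most $n$ rows.

The following bounds are known.

**Lemma II.1** ([1], [2]). *If $\mathbf G$ has $n$ distinct nonzero rows, then $\sum_{i=1}^k\binom{T_k(\mathbf G)}{i}\ge n$. If $\mathbf G$ has rank $T$ and $k<\lceil T/2\rceil$, then $T_k(\mathbf G)\le k2^{\lceil T/k\rceil}$.*

Let $\mathbf G_{s,k}$ have as its rows all vectors of weight $k$ in $\mathbb F_2^s$. The unit vectors show that $T_k(\mathbf G_{s,k})\le s$. Lemma II.1 therefore gives $T_{k\to j}(s)=\Omega(s^{k/j})$, which we call the *counting bound*.

## III. The Cost of Lowering the Access Limit

Our main result shows that the exponent in the counting bound has to be rounded up.

**Theorem III.1.** *For all $1\le j<k\le s$,*
$$
\sigma\le T_j(\mathbf G_{s,k})\le T_{k\to j}(s)\le s^\rho. \tag{1}
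$$
*Hence $T_{k\to j}(s)=\Theta(s^{\lceil k/j\rceil})$ for fixed $k$, and $T_{k\to j}(s)=s^{(1-o(1))\lceil k/j\rceil}$ for $k=s^{o(1)}$.*

We first compare (1) with the earlier bounds. For fixed $k$, the same matrix is extremal up to constants for every $j$, and its trade-off between privacy and bandwidth is a staircase. The table shows the exponents of $s$ for $k=7$.

| Access limit $j$ | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|
| Counting bound | 7/6 | 7/5 | 7/4 | 7/3 | 7/2 | 7 |
| Theorem III.1 | 2 | 2 | 2 | 3 | 4 | 7 |

In the worst case, lowering a fixed access limit by one thus costs as much as halving it, up to a constant. Some restriction on the growth of $k$ is necessary for this conclusion. For $k=s$, access $\lceil s/2\rceil$ needs at most $s+1$ transmissions [2].

The lower bound holds in a stronger form. Let $\mathbf y=(\mathbf y_1,\dots,\mathbf y_s)\in(\mathbb F_2^F)^s$ denote the packets of the original scheme, and put $\mathbf y_R=\sum_{x\in R}\mathbf y_x$.

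**Theorem III.2.** *Each of the following conditions implies $N\ge\sigma$.*

*(a) An arbitrary function encodes $\mathbf y$ into $N$ packets of $F$ bits. For at least one eighth of the $k$-sets $R\subseteq[s]$, some fixed set of at most $j$ packets determines $\mathbf y_R$ for all $\mathbf y$.*

*(b) Over some field, there are $N$ vectors such that, for at least one eighth of the $k$-sets $R\subseteq[s]$, the vector $\mathbf g_R$ is a linear combination of at most $j$ of them.*

**Example.** We show that cancellation does help, so a proof cannot assume that it is absent. Let $k=3$ and $j=2$.

Suppose first that each client adds vectors with disjoint supports. Then every triple in $[s]$ is either transmitted or contains a transmitted pair. Replace each transmitted triple with one of its pairs. The pairs that are still missing form a triangle-free graph, so Mantel's theorem forces at least $s^2/4-s/2$ transmissions.

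Now let $s=6t$. Split $[s]$ into three equal groups, and split each group into a left and a right copy of $\mathbb Z_t$. Transmit

- all singletons,
- all pairs inside a group, and
- the $2t^2$ triples $(a_1,a_2,a_3)$, with one point in each group, whose points are on the same side and satisfy $a_1+a_2+a_3=0$.

These triples form the classical rook covering of a cube [16]. A triple with two points in one group is a transmitted pair plus a singleton. Any other triple $\{a,b,c\}$ has two points, say $a$ and $b$, on the same side. They lie in a transmitted triple $\{a,b,c'\}$, with $c'$ in the group of $c$. If $c'\ne c$, the client adds the pair $\{c,c'\}$ and $c'$ cancels. This scheme has only $2s^2/9+s/2$ transmissions. We do not determine the optimal constant.

Both theorems follow from a statement about the sets of packets that the clients read.

**Lemma III.3.** *Let $\mathcal R$ contain at least one eighth of the $k$-subsets of $[s]$. To each $R\in\mathcal R$ assign a set $A_R\subseteq[N]$ with $|A_R|\le j$, and define*
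$$
\operatorname{cl}(W)=\bigcup_{R\in\mathcal R:\ A_R\subseteq W}R\qquad\text{for }W\subseteq[N].
$$
*If $D\ge1$ and $|\operatorname{cl}(W)|\le D|W|$ for every $W$, then*
$$
N\ge\frac{s^\rho}{(256k^3D)^{\rho+1}}.
$$

**Proof of Theorem III.2:** Let $\mathcal R$ be the family of sets that are served, and let $A_R$ index the packets or vectors used for $R$. Fix $W\subseteq[N]$, and let $r$ be the rank of $\{\mathbf g_R:A_R\subseteq W\}$.

In case (b), these vectors lie in the span of $|W|$ vectors, so $r\le|W|$. In case (a), the corresponding sums $\mathbf y_R$ jointly take $2^{Fr}$ values and are determined by $F|W|$ bits, so again $r\le|W|$.

Choose a basis among these vectors. A coordinate that vanishes on the basis vanishes on its span, so the $r$ supports of the basis cover $\operatorname{cl}(W)$. Hence $|\operatorname{cl}(W)|\le k|W|$, and Lemma III.3 with $D=k$ gives $N\ge\sigma$. ∎

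**Proof of Theorem III.1:** The first inequality follows from Theorem III.2(b), and the second from $T_k(\mathbf G_{s,k})\le s$. For the third, take a scheme $\mathbf A_k$ with at most $s$ rows, and transmit the sum of every nonempty set of at most $\rho$ rows. There are at most $s^\rho$ such sets. Since $j\rho\ge k$, the rows used by any client split into at most $j$ of them. ∎

## IV. Proof of the Combinatorial Lemma

Put $q=\rho-1$, so that $qj<k$. Without cancellation, one of a client's packets must supply $q+1$ of its coordinates, and about $s^{q+1}$ packets are needed for this to happen often.

In general, a coordinate may become visible only when several packets are combined. We therefore partition $A_R$ into groups of packets that tend to be used together. We show that each coordinate of $R$ can then usually be attributed to a single group. Some group of $b$ packets is responsible for $qb+1$ coordinates, and this suffices for the count.

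Set
$$
\kappa=\frac{8k}{s},\qquad \lambda=20j^2D,\qquad L=20j^3D,\qquad M=\frac1{400j^4D^2\kappa}.
$$
Let $R$ be uniform on $\mathcal R$. Every nonempty $X\subseteq[s]$ satisfies
$$
\Pr(X\subseteq R)\le8(k/s)^{|X|}\le\kappa^{|X|}. \tag{2}
$$

### A. Grouping the packets

**Definition IV.1.** A *bundle* is a nonempty subset of $[N]$. Given weights $w_B\ge0$ on the bundles, put $w(\mathcal I)=\prod_{B\in\mathcal I}w_B$ for a family $\mathcal I$ of bundles. A bundle is *heavy* if $w_B\ge(M/(10jN))^{|B|}$.

**Lemma IV.1.** *There are weights $w_B$ and a random partition $\mathcal P$ of $A_R$ into bundles such that:*

*(a) $\Pr(\mathcal I\subseteq\mathcal P)\le w(\mathcal I)/M$ for every nonempty family $\mathcal I$;*

*(b) $\sum_B|B|w_B\le2jM$;*

*(c) with probability at least $4/5$, every bundle of $\mathcal P$ is heavy.*

**Proof:** For $A\subseteq[N]$, let $Z(A)$ be the sum of $w(\mathcal P)$ over all partitions $\mathcal P$ of $A$, with $Z(\emptyset)=1$. Choose the weights to maximize
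$$
\Phi(w)=\mathbb E\ln Z(A_R)-\frac1M\sum_Bw_B,
$$
subject to $w_B\ge M/N$ for singletons and $w_B\ge0$ for all other bundles. On this closed domain each $Z(A)$ is a positive polynomial. Thus $\Phi$ is continuous and tends to $-\infty$ as $\sum_Bw_B\to\infty$, so a maximizer exists.

We have $\partial\Phi/\partial w_B=v_B-1/M$, where
$$
v_B=\mathbb E\left[\mathbf 1\{B\subseteq A_R\}\frac{Z(A_R\setminus B)}{Z(A_R)}\right].
$$
At the maximizer, $v_B\le1/M$ for every $B$. Equality holds whenever $w_B$ is strictly above its lower limit.

Given $R$, draw a partition $\mathcal P$ of $A_R$ with probability $w(\mathcal P)/Z(A_R)$.

For (a), the probability is zero unless the members of $\mathcal I$ are pairwise disjoint. If they are, and their union is $U$, it equals $w(\mathcal I)v_U\le w(\mathcal I)/M$.

For (b), the bundles at their lower limits contribute at most $N\cdot M/N=M$. Every other bundle satisfies $w_B=Mw_Bv_B=M\Pr(B\in\mathcal P)$. Together these contribute at most $M\,\mathbb E|A_R|\le jM$.

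For (c), let $B\subseteq A_R$. Keeping only the partitions that split $B$ into singletons gives
$$
Z(A_R)\ge(M/N)^{|B|}Z(A_R\setminus B).
$$
If $B$ is not heavy, it follows that $\Pr(B\in\mathcal P\mid R)\le(10j)^{-|B|}$. The sum of this bound over the nonempty subsets of $A_R$ is at most $(1+\frac1{10j})^j-1<1/5$. ∎

### B. Attributing coordinates to bundles

Independently of $(R,\mathcal P)$, form a random family $\mathcal Q$ by including each bundle $B$ independently with probability $Lw_B/(1+Lw_B)$. For a family of bundles, $\operatorname{cl}$ is applied to its union. The hypothesis of Lemma III.3 and Lemma IV.1(b) give
$$
\mathbb E|\operatorname{cl}(\mathcal Q)|\le DL\sum_B|B|w_B\le2jDLM. \tag{3}
$$

**Definition IV.2.** A family $\mathcal I$ is *critical for $x$ over $\mathcal Q$* if $x\in\operatorname{cl}(\mathcal Q\cup\mathcal I)$, but $x\notin\operatorname{cl}(\mathcal Q\cup\mathcal I')$ for every proper subfamily $\mathcal I'$ of $\mathcal I$.

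For $t\ge1$, let $C_t$ count the pairs $(x,\mathcal I)$ such that $x\in[s]$, $\mathcal I\subseteq\mathcal P$, $|\mathcal I|=t$, and $\mathcal I$ is critical for $x$ over $\mathcal Q$.

**Lemma IV.2.** *For every $t\ge1$, we have $\mathbb EC_t\le2jD\binom jtL^{1-t}$.*

**Proof:** If $\mathcal I$ is critical over $\mathcal F$, then by minimality the two families have no bundle in common. Hence, for $|\mathcal I|=t$,
$$
\Pr(\mathcal Q=\mathcal F\cup\mathcal I)=L^tw(\mathcal I)\Pr(\mathcal Q=\mathcal F).
$$
By independence and Lemma IV.1(a),
$$
\mathbb EC_t\le\frac1M\sum\Pr(\mathcal Q=\mathcal F)\,w(\mathcal I)=\frac1{ML^t}\sum\Pr(\mathcal Q=\mathcal F\cup\mathcal I).
$$
Both sums run over the triples $(\mathcal F,x,\mathcal I)$ in which $\mathcal I$ has size $t$ and is critical for $x$ over $\mathcal F$.

Group the triples by $\mathcal F'=\mathcal F\cup\mathcal I$ and by $x\in\operatorname{cl}(\mathcal F')$. Each access set has at most $j$ elements, so we can fix a subfamily $\mathcal W\subseteq\mathcal F'$ of at most $j$ bundles with $x\in\operatorname{cl}(\mathcal W)$. Every $B\in\mathcal I$ satisfies $x\notin\operatorname{cl}(\mathcal F'\setminus\{B\})$, and therefore belongs to $\mathcal W$. This leaves at most $\binom jt$ choices for $\mathcal I$, each of which determines $\mathcal F=\mathcal F'\setminus\mathcal I$.

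The last sum is thus at most $\binom jt\mathbb E|\operatorname{cl}(\mathcal Q)|$, and (3) completes the proof. ∎

### C. Counting the heavy bundles

**Proof of Lemma III.3:** For a bundle $B$, let $\Lambda(B)$ be the set of $x$ for which $\{B\}$ is critical over $\mathcal Q$. These lists depend only on $\mathcal Q$, and $C_1=\sum_{B\in\mathcal P}|\Lambda(B)|$. From (2), (3), Lemma IV.2 and Markov's inequality,
$$
\begin{aligned}
\Pr(R\cap\operatorname{cl}(\mathcal Q)\ne\emptyset)&\le2jDLM\kappa=\tfrac1{10},\\
\Pr(C_1>\lambda)&\le2j^2D/\lambda=\tfrac1{10},\\
\Pr(C_t>0\text{ for some }t\ge2)&\le2jDL\sum_{t\ge2}\frac{(j/L)^t}{t!}\le\frac{2j^3D}{L}=\tfrac1{10}.
\end{aligned}
$$
By Lemma IV.1(c), with probability at least $1/2$ none of these three events occurs and all bundles of $\mathcal P$ are heavy.

Consider such an outcome, and let $x\in R$. Since $\mathcal P$ covers $A_R$, we have $x\in\operatorname{cl}(\mathcal Q\cup\mathcal P)$. So $\mathcal P$ has a subfamily that is critical for $x$. This subfamily is nonempty because $x\notin\operatorname{cl}(\mathcal Q)$, and it has at most one member because $C_t=0$ for $t\ge2$. Therefore
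$$
R\subseteq\bigcup_{B\in\mathcal P}\Lambda(B).
$$
Since $\sum_{B\in\mathcal P}q|B|\le qj<k$, there is a bundle $B$ such that
$$
B\text{ is heavy},\qquad|\Lambda(B)|\le\lambda,\qquad|R\cap\Lambda(B)|\ge q|B|+1. \tag{4}
$$

We now bound from above the probability that some bundle satisfies (4). Conditioning on $\mathcal Q$ fixes the lists and does not change the law of $R$. By Lemma IV.1(b), at most $2jM(10jN/M)^b$ bundles of size $b$ are heavy. By (2), each of them satisfies (4) with probability at most $(\lambda\kappa)^{qb+1}$. Hence
$$
\frac12\le2jM\lambda\kappa\sum_{b\ge1}\eta^b,\qquad\text{where }\eta=\frac{10jN(\lambda\kappa)^q}{M}.
$$
As $2jM\lambda\kappa=1/(10jD)\le1/10$, this forces $\eta>1/2$. Consequently,
$$
N>\frac{M}{20j(\lambda\kappa)^q}=\frac{s^{q+1}}{64000\,j^5kD^2\,(160j^2kD)^q}\ge\frac{s^{q+1}}{(256k^3D)^{q+2}}.
$$
This is the claimed bound, since $q+1=\rho$. ∎

## V. A Bounded Number of Clients

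The matrix $\mathbf G_{s,k}$ has $\binom sk$ rows, but far fewer clients are enough to produce the same effect.

**Theorem V.1** (Proof in Appendix 1).

*(a) For every $n\ge1$,*
$$
\min\left\{\frac{n}{2k\log s},\ \sigma\right\}\le T_{k\to j}(s,n)\le\min\{n,s^\rho\}.
$$

*(b) Fix $k$ and $0<\varepsilon\le1$. If $s$ is sufficiently large and $n\le s^{\rho-\varepsilon}$, then $T_{k\to j}(s,n)\ge\varepsilon n/(16k)$.*

Taking $j=k-1$ in part (b) gives the following.

**Corollary V.2.** *For fixed $k\ge2$ and $0<\delta\le1/2$, there are matrices with at most $n$ rows for which $T_k=O(n^{1/2+\delta})$ and $T_{k-1}=\Omega(n)$. The constants depend on $k$ and $\delta$.*

On these matrices coding saves a polynomial factor at access $k$. At access $k-1$, one transmission per client is already optimal up to a constant.

## VI. Redesigned Codes and Adaptive Clients

So far each client has had to rebuild its original vector $\mathbf g_i$, as in [1]. A server could instead discard $\mathbf G$ and use the side information in a new way. For fixed $k$ and linear codes, this saves at most a polylogarithmic factor in the worst case.

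**Theorem VI.1.** *For all $2\le k\le s$, there is an index coding instance with $\binom sk2^{s-1}$ clients and distinct requests that has a linear code of length $s$ and access $k$. For each $j<k$, every linear code for this instance with access $j$ has length at least*
$$
\frac{s^\rho}{\big((4k)^5\lceil\log s\rceil\big)^{\rho+1}}.
$$

The proof uses a version of Theorem III.2 in which the access sets may depend on the data. Let $\phi:(\mathbb F_2^F)^s\to(\mathbb F_2^F)^N$ be any map. We say that $W\subseteq[N]$ *certifies $R$ at $\mathbf y$* if every $\mathbf y'$ with $\phi(\mathbf y')|_W=\phi(\mathbf y)|_W$ satisfies $\mathbf y'_R=\mathbf y_R$.

**Lemma VI.2** (Proof in Appendix 2). *Suppose that for at least one quarter of the pairs $(\mathbf y,R)$ with $|R|=k$, some set of size at most $j$ certifies $R$ at $\mathbf y$. Then*
$$
N\ge\frac{s^\rho}{\big((4k)^5\lceil(\log s)/F\rceil\big)^{\rho+1}}.
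$$

**Proof of Theorem VI.1:** Index both the clients and the messages by the pairs $(R,\mathbf h)$, where $R$ is a $k$-subset of $[s]$, $\mathbf h\in\mathbb F_2^s$, and $\langle\mathbf g_R,\mathbf h\rangle=1$. Client $(R,\mathbf h)$ requests message $(R,\mathbf h)$. It knows every other message $(R',\mathbf h')$ with $\langle\mathbf g_R,\mathbf h'\rangle=1$.

Take the matrix with $s$ rows whose column $(R',\mathbf h')$ is $\mathbf h'$. The sum of the $k$ rows indexed by $R$ has entry $\langle\mathbf g_R,\mathbf h'\rangle$ in that column. It involves only the request and the side information of client $(R,\mathbf h)$, so this code has access $k$.

Now take any linear code of length $N$ and access $j$, with columns $\mathbf a_{R,\mathbf h}\in\mathbb F_2^N$. Each client has a decoding vector $\mathbf d_{R,\mathbf h}$ of weight at most $j$ such that
$$
\langle\mathbf d_{R,\mathbf h},\mathbf a_{R,\mathbf h}\rangle=1,\qquad
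\langle\mathbf d_{R,\mathbf h},\mathbf a_{R',\mathbf h'}\rangle=0\ \text{ whenever }\langle\mathbf g_R,\mathbf h'\rangle=0. \tag{5}
$$
Choose independent uniform bits $\xi_{R,\mathbf h}$, and define $\phi:\mathbb F_2^s\to\mathbb F_2^N$ by
$$
\phi(\mathbf h)=\sum_{R:\ \langle\mathbf g_R,\mathbf h\rangle=1}\xi_{R,\mathbf h}\,\mathbf a_{R,\mathbf h}.
$$
By the second part of (5), $\langle\mathbf d_{R,\mathbf h},\phi(\mathbf h')\rangle=1$ implies $\langle\mathbf g_R,\mathbf h'\rangle=1$. Thus the support of $\mathbf d_{R,\mathbf h}$ certifies $R$ at $\mathbf h$ whenever $\langle\mathbf d_{R,\mathbf h},\phi(\mathbf h)\rangle=1$. By the first part of (5), this event has probability $1/2$.

Half of all pairs $(R,\mathbf h)$ are clients. For some choice of the bits, at least a quarter of all pairs are therefore certified by sets of size at most $j$. Lemma VI.2, applied to $\phi$ with one-bit symbols, gives the bound. ∎

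Lemma VI.2 also covers clients that choose each packet after reading the previous ones, because the packets read by a correct deterministic decoder form a certificate.

**Corollary VI.3.** *Fix $j<k$ and let $F\ge\log s$. The least number of $F$-bit packets into which $\mathbf y$ can be encoded, so that every $\mathbf y_R$ with $|R|=k$ can be computed by a deterministic decoder making at most $j$ adaptive reads, is $\Theta(s^{\lceil k/j\rceil})$.*

## VII. Related Work

Limited-access schemes were introduced in [2] and developed in [1], [3], where $T_k$ is bounded in terms of the rank and the number of clients. Index codes with bounded access are also known as locally decodable index codes. Haviv and Langberg [5] studied them for random side information, and Natarajan et al. [6] studied their trade-off between rate and locality. To our knowledge, the worst-case relation between two general access limits had not been determined.

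The closest results concern $j=2$ and come from additive and extremal combinatorics. Zhelezov [7, Lemma 4] proved that an additive basis of order two for the weight-three $0/1$ vectors in $\mathbb F_3^s$ has size $\Omega(s^2)$. Over $\mathbb F_2$, the edge-isoperimetric inequality of Rashtchian and Raynaud [8, Theorem 3] implies $T_2(\mathbf G_{s,k})=\Omega(s^{(k+1)/2}/\log s)$ for fixed odd $k$. Both arguments concern pairs of vectors, viewed as edges of a graph. Theorem III.2 removes this logarithm and covers every $j$, every field and nonlinear encodings. For $j\ge3$, we know of no earlier exponent better than $k/j$. Generating sets by disjoint unions, which excludes cancellation, is studied in [9].

A limited-access scheme is also a static linear data structure [10]. In those terms, Theorem III.2 and Corollary VI.3 give, for fixed $k$, the order of the space needed to return the sum of any $k$ entries of an array with $j$ probes.

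Our proofs draw on several known ideas. Bounding what a random set of packets can determine is the method of Katz and Trevisan [11] and of cell sampling [12]. The step from rank to support size appears in [5, Claim 2.3]. The count in Lemma IV.2 is modeled on the minimum-fragment argument of Park and Pham [13]. Lemma IV.1 uses optimality conditions of the kind that characterize log-optimal portfolios [14, Ch. 16], and Appendix 1 is a sample-compression argument [15]. The new ingredient is to sample optimally weighted bundles in place of single packets. This attributes whole coordinates to bundles, and so produces the integer exponent.

## Appendix 1

We prove Theorem V.1. The upper bound follows from Theorem III.1 and from transmitting the rows of $\mathbf G$ themselves.

For $N\ge1$, let $\gamma(N)$ be the largest fraction of the rows of $\mathbf G_{s,k}$ that $N$ binary vectors can serve with access $j$. Theorem III.2 gives $\gamma(N)<1/8$ for $N<\sigma$. We also have
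$$
\gamma(N)\le2N/\sigma. \tag{6}
$$
To see this, take $\lceil1/\gamma(N)\rceil$ copies of an optimal collection, and permute the coordinates of each copy independently and uniformly. The union serves an expected fraction of at least $1-1/e$ of the rows. Theorem III.2 then gives $\sigma\le N\lceil1/\gamma(N)\rceil\le2N/\gamma(N)$.

Draw $k$-sets $R_1,\dots,R_n$ independently and uniformly, and let $\mathbf G$ consist of the distinct vectors $\mathbf g_{R_i}$. Then $T_k(\mathbf G)\le s$. We claim that for integers $1\le N\le n$ with $N<s^\rho$,
$$
\Pr(T_j(\mathbf G)\le N)\le2^n\,s^{2kN}\,\gamma(N)^{n-N}. \tag{7}
$$

Suppose that $\mathbf d_i\mathbf P=\mathbf g_{R_i}$ for all $i$, where $\mathbf P\in\mathbb F_2^{N\times s}$ and each $\mathbf d_i$ has weight at most $j$. Choose $J\subseteq[n]$ of size $N$ such that $(\mathbf d_i)_{i\in J}$ spans all the $\mathbf d_i$. Let $\mathbf P'$ be the lexicographically first solution of the equations indexed by $J$. The matrix $\mathbf P-\mathbf P'$ is annihilated by these spanning vectors, so $\mathbf P'$ solves all $n$ equations.

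There are at most $2^n$ choices of $J$. Since $j\rho\le2k$, there are at most $(N+1)^{jN}\le s^{2kN}$ choices of $(\mathbf d_i)_{i\in J}$. For each fixed choice, $\mathbf P'$ depends only on $(R_i)_{i\in J}$. When it exists, it serves the other $n-N$ independent clients with probability at most $\gamma(N)^{n-N}$. A union bound gives (7).

In both parts of the theorem it now suffices to make the right side of (7) smaller than $1$, since some $\mathbf G$ then has $T_j(\mathbf G)\ge N+1$. If the value of $N$ chosen below is $0$, this conclusion is trivial.

For (a), let $N$ be the largest integer strictly below $\min\{n/(2k\log s),\sigma\}$. Then $s^{2kN}<2^n$, $N<n/4$ and $\gamma(N)<1/8$. The right side of (7) is less than $2^{2n}8^{-3n/4}<1$.

For (b), let $N=\lfloor\varepsilon n/(16k)\rfloor\le n/2$. For large $s$, (6) gives $\gamma(N)\le s^{-\varepsilon/2}$. The right side of (7) is at most
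$$
2^ns^{\varepsilon n/8}s^{-\varepsilon n/4}=(2s^{-\varepsilon/8})^n,
$$
which is less than $1$ for large $s$. ∎

## Appendix 2

We prove Lemma VI.2. We may assume $N\le s^\rho$, so that $\log N\le k\log s$.

Let $r(\mathbf y,W)$ be the rank of the vectors $\mathbf g_R$ for which $W$ certifies $R$ at $\mathbf y$. This rank depends on $\mathbf y$ only through $\phi(\mathbf y)|_W$, and $r(\mathbf y,\emptyset)=0$.

Fix a nonempty $W$. The restriction $\phi(\mathbf y)|_W$ takes at most $2^{F|W|}$ values. A value of rank $r$ fixes $r$ independent sums, so it occurs for at most a fraction $2^{-Fr}$ of all $\mathbf y$. Hence, for uniform $\mathbf y$, the inequality
$$
r(\mathbf y,W)\le|W|\left(1+\frac{\log N+4}{F}\right) \tag{8}
$$
fails with probability at most $(16N)^{-|W|}$. By a union bound, it fails for some $W$ with probability at most $\sum_{t\ge1}16^{-t}=1/15$.

Let $p$ be the fraction of $\mathbf y$ at which at least one eighth of the $k$-sets have certificates of size at most $j$. The hypothesis gives $1/4\le p+(1-p)/8$, so $p\ge1/7>1/15$. We can therefore fix such a $\mathbf y$ that also satisfies (8) for every $W$.

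Let $\mathcal R$ consist of the sets that have a certificate of size at most $j$ at this $\mathbf y$, and choose one such certificate $A_R$ for each. If $A_R\subseteq W$, then $W$ also certifies $R$. Taking a basis as in the proof of Theorem III.2, and writing $\theta=\lceil(\log s)/F\rceil$, we obtain
$$
|\operatorname{cl}(W)|\le k\,r(\mathbf y,W)\le k(k\theta+5)|W|\le4k^2\theta\,|W|.
$$
Lemma III.3 applies with $D=4k^2\theta$. Since $256k^3D=(4k)^5\theta$, the lemma follows. ∎
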